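\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cvgl}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title[The Bickel-Rosenblatt test with arbitrary roots]{On the Bickel-Rosenblatt test for autoregressive residuals with arbitrary roots and small bandwidths}
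\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Bickel-Rosenblatt statistic computed from the least-squares residuals of an autoregressive process of order $p$ whose noise has a finite variance. We prove that it has the classical Gaussian limit wherever the characteristic roots lie, uniformly over bounded sets of coefficients, and over all of $\R^p$ if the process starts from zero. For a kernel and a weight of bounded variation, the only conditions on the bandwidth are $h_n\to0$ and $nh_n\to+\infty$. We also obtain the joint behavior of this statistic and of its counterpart based on the noise. The two are equivalent if $nh_n^2\to+\infty$, whereas for a stable process they are asymptotically independent if $nh_n^2\to0$. The density is only required to have an $L^2$ modulus of continuity of order $o(\delta^{3/4})$, and we show that this condition is necessary for the result to hold at this level of generality. A uniformly valid goodness-of-fit test follows.
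\end{abstract}

\maketitle

\section{Introduction and Motivations}

A natural way to test a hypothesis on the noise of a time series is to estimate its density from the residuals and to measure the $L^2$ distance to the hypothesized density. For i.i.d. observations, the asymptotic normality of this distance is due to Bickel and Rosenblatt \cite{BR}, and Hall \cite{Hall} obtained it by a martingale argument for all bandwidths such that $h_n\to0$ and $nh_n\to+\infty$. Lee and Na \cite{LN} treated the residuals of a first-order autoregression without unit root. Their work was extended to $L^r$ norms \cite{HZ}, to fixed alternatives \cite{BD}, and to stationary nonlinear and GARCH models \cite{CS,KM}. Pointwise and sup-norm results on the residual density estimator can be found in \cite{Gao,Kato}.

The closest work to ours is that of Lagnoux, Nguyen and Pro\"ia \cite{LNP}. They prove asymptotic normality for stable processes of order $p$, under a fourth moment and $nh_n^4\to+\infty$, for purely explosive processes, and for the first-order process with root $-1$. For the random walk and the seasonal process with the usual kernels, they obtain tightness only. They leave open the general unstable case, the mixed case, which contains the ARIMA$(p-1,1,0)$ model, and the constant weight function.

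The first aim of this paper is to settle all these cases by one theorem, which is uniform in the parameter and covers the whole range of bandwidths of the i.i.d. theory. The second is to explain what happens for small bandwidths. As far as we know, all earlier proofs show that the statistic is close to the one built on the true noise. We will see that, for a stable process, this is false unless $nh_n^2\to+\infty$. The Gaussian limit persists below this threshold, but it needs a different proof.

The results are stated in Section \ref{SecBR} and applied to testing in Section \ref{SecTest}. Appendix \ref{AppA} contains the required properties of the least-squares estimator, and Appendix \ref{AppB} the proofs of the main results.

Let $p\geq1$ be fixed. We observe $\Phi_0,X_1,\dots,X_n$, with $n>p$, in the model
\begin{equation}\label{AR}
X_t=\theta^T\Phi_{t-1}+\veps_t,\qquad \Phi_t=(X_t,\dots,X_{t-p+1})^T,\qquad\theta\in\R^p.
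\end{equation}
Equivalently, $\Phi_t=C_\theta\Phi_{t-1}+\veps_te_1$, where $e_1=(1,0,\dots,0)^T$ and the companion matrix $C_\theta$ has first row $\theta^T$, ones on the subdiagonal and zeros elsewhere. The process is \emph{stable} if the spectral radius of $C_\theta$ is less than one. The least-squares estimator and the residuals are
\[
\wh\theta_n=\Big(\sum_{t=1}^n\Phi_{t-1}\Phi_{t-1}^T\Big)^{-1}\sum_{t=1}^n\Phi_{t-1}X_t,\qquad \wh\veps_t=X_t-\wh\theta_n^{\,T}\Phi_{t-1}.
\]
Let $f$ be the density of the noise, $\K$ a kernel, $\K_h=h^{-1}\K(\cdot/h)$ and $a$ a weight function. With $\wh f_n(x)=n^{-1}\sum_{t=1}^n\K_{h_n}(x-\wh\veps_t)$, the statistics of interest are
\[
\wh T_n=nh_n\int_\R(\wh f_n-\K_{h_n}*f)^2\,a,\qquad \widetilde T_n=nh_n\int_\R(\wh f_n-f)^2\,a.
\]
We write $T_n$ for $\wh T_n$ with $\veps_t$ in place of $\wh\veps_t$. Finally, let $L(s)=\int\K(x)\K(x+s)\dd x$,
\[
\mu=\int fa\int\K^2,\qquad\tau^2=2\int f^2a^2\int L^2,\qquad Z_n=\frac{T_n-\mu}{\tau\sqrt{h_n}},\qquad\wh Z_n=\frac{\wh T_n-\mu}{\tau\sqrt{h_n}}.
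\]

\medskip
\textbf{Notation.} The Euclidean norm is $|\cdot|$, the norm and the scalar product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|Y\|_q=\E[|Y|^q]^{1/q}$ for a random variable $Y$. The Fourier transform of $\K$ is $\K^*$. Unless otherwise indicated, time indices run from $1$ to $n$.

\section{The Bickel-Rosenblatt statistic}\label{SecBR}

\subsection{Assumptions}

\begin{itemize}
\item[(H0)] The $\veps_t$ are i.i.d. and centered, with a finite variance $\sigma^2$ and a bounded density $f$. The vector $\Phi_0$ is independent of the noise, and its law depends neither on $\theta$ nor on $n$.
\item[(H1)] The kernel has bounded variation on $\R$, $\int|x\K(x)|\dd x<+\infty$ and $\int\K=1$.
\item[(H2)] The weight $a$ is nonnegative, measurable and bounded, $\int fa>0$, $h_n\to0$, and
\begin{itemize}
\item[a)] either $a$ has bounded variation on $\R$ and $nh_n\to+\infty$,
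\item[b)] or $a$ is integrable, $f$ is Lipschitz and $nh_n/\ln n\to+\infty$.
\end{itemize}
\item[(H3)] As $\delta\to0$,
\[
\omega(\delta)=\sup_{|v|\leq\delta}\|f(\cdot+v)-f\|=o(\delta^{3/4}).
\]
\end{itemize}
The uniform kernel and the weight $a=1$ are allowed. Hypothesis (H3) holds if $f$ is absolutely continuous with $f'\in L^2(\R)$. This covers the Laplace density, and every density with a bounded second derivative, because then $(f')^2\leq2f\sup|f''|$.

We call a set $\cB\subseteq\R^p$ \emph{admissible} if it is bounded. When $\Phi_0=0$, every set is called admissible, including $\R^p$.

\subsection{Asymptotic behaviors}

\begin{thm}[Arbitrary roots]\label{ThmMain}
Assume (H0)--(H3), and let $N\sim\cN(0,1)$. For every admissible set $\cB$,
\[
\lim_{n\to+\infty}\ \sup_{\theta\in\cB}\ \sup_{x\in\R}\ \Big|\P_\theta\Big(\frac{\wh T_n-\mu}{\tau\sqrt{h_n}}\leq x\Big)-\P(N\leq x)\Big|=0.
\]
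The same is true of $\widetilde T_n$ provided that $n\sqrt{h_n}\int(\K_{h_n}*f-f)^2a\to0$.
\end{thm}
\begin{proof}
See Section \ref{SecEnd}.
\end{proof}

\begin{rem}
The theorem applies to any combination of stable, unit and explosive roots, with any multiplicities. By uniformity, it also applies to roots that approach the unit circle, or each other, at any rate. For $h_n=h_0n^{-\kappa}$, it holds for all $0<\kappa<1$. If $f''$ is bounded, $a$ is integrable, $\int x\K(x)\dd x=0$ and $\int x^2|\K(x)|\dd x<+\infty$, then the condition for $\widetilde T_n$ is met for $2/9<\kappa<1$.
\end{rem}

To compare $\wh Z_n$ with $Z_n$, set
\begin{equation}\label{DefRho}
r(x)=\frac{\int L(s)L(s+x)\dd s}{\int L^2},\qquad \varrho_n=\frac1{n^2}\sum_{s,t}r\Big(\frac{(\veps_s-\wh\veps_s)-(\veps_t-\wh\veps_t)}{h_n}\Big).
\end{equation}
The function $r$ is the characteristic function of the density proportional to $|\K^*|^4$, and $\K^*(s)=O(1/|s|)$ by (H1). Hence $r$ is even and Lipschitz, it vanishes at infinity, $r(x)<r(0)=1$ for $x\neq0$, and $0\leq\varrho_n\leq1$. The variable $\varrho_n$ acts as a random correlation coefficient.

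\begin{thm}[Joint behavior]\label{ThmJoint}
Assume (H0)--(H3). For every admissible set $\cB$ and all $\alpha,\beta\in\R$,
\[
\lim_{n\to+\infty}\ \sup_{\theta\in\cB}\Big|\E_\theta\big[e^{\ii(\alpha Z_n+\beta\wh Z_n)}\big]-\E_\theta\big[e^{-(\alpha^2+\beta^2+2\alpha\beta\varrho_n)/2}\big]\Big|=0.
\]
If $nh_n^2\to+\infty$, then $\wh Z_n-Z_n\to0$ in probability, uniformly in $\theta\in\cB$.
\end{thm}
\begin{proof}
See Sections \ref{SecLarge} and \ref{SecSmall}.
\end{proof}

\begin{cor}[Threshold in the stable case]\label{CorStable}
Assume (H0)--(H3) and let $\theta$ be fixed and stable. Let $\pi$ be the stationary law of $(\Phi_t)$ and $\Gamma_p$ its covariance matrix. If $\sqrt n\,h_n\to c\in[0,+\infty)$, then
\[
(Z_n,\wh Z_n)\cvgl\big(N_1,\ \varrho N_1+\sqrt{1-\varrho^2}\,N_2\big),
\]
where $\varrho=0$ if $c=0$ and
\[
\varrho=\iint r\big(\Xi^T(x-y)/c\big)\,\pi(\mathrm{d}x)\,\pi(\mathrm{d}y)<1\quad\text{a.s.}
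\]
if $c>0$. Here $N_1,N_2\sim\cN(0,1)$ and $\Xi\sim\cN(0,\sigma^2\Gamma_p^{-1})$ are independent. Consequently, $\wh Z_n-Z_n\to0$ in probability if and only if $nh_n^2\to+\infty$.
\end{cor}
\begin{proof}
See Section \ref{SecEnd}.
\end{proof}

The next result shows that (H3) cannot be weakened in Theorem \ref{ThmMain}.

\begin{prop}[Necessity of (H3)]\label{PropSharp}
Assume (H0) and (H1), take $a=1$ and consider the random walk $p=1$, $\theta=1$, $X_0=0$. If (H3) fails, there is a bandwidth $h_n\to0$, with $h_n\geq n^{-1/4}$ for large $n$, such that $Z_n$ converges in distribution to $\cN(0,1)$ and $\wh Z_n$ does not.
\end{prop}
\begin{proof}
See Section \ref{SecSharp}.
\end{proof}

For instance, a centered gamma density of shape $k\geq1$ and unit scale has $|f^*(s)|^2=(1+s^2)^{-k}$, so that it satisfies (H3) exactly when $k>5/4$.

\begin{rem}[Beyond the results of Lagnoux, Nguyen and Pro\"ia]
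For a bounded weight and a kernel of bounded variation, the hypotheses of \cite[Thm. 2.1, Thm. 2.3, Prop. 2.5]{LNP} imply (H0)--(H3). Theorem \ref{ThmMain} removes the restrictions on the roots, adds uniformity and allows $a=1$. In the stable case, it extends the range $0<\kappa<1/4$ to $0<\kappa<1$ and needs two moments instead of four.

It also corrects one statement. In \cite[Prop. 2.5]{LNP}, a non-Gaussian limit is announced when there is a root at $1$ and $\int\K'\neq0$, the derivative being taken on the support. An example of such a kernel is $\K(x)=2x\ind_{[0,1]}(x)$. It satisfies (H1), so the limit is Gaussian. The discrepancy comes from a Taylor expansion of $\K$, which is not valid across a jump.
\end{rem}

Two ingredients carry the proofs. The first is an exact formula for an expected determinant (Lemma \ref{LemDet}), which controls $\wh\theta_n$ without any discussion of the roots. The second deals with small bandwidths. We reveal the noise up to a precision $\ell_n$ with $h_n\ll\ell_n\ll\sqrt n\,h_n$. This determines $\wh\theta_n$ accurately enough for our purposes, but it says almost nothing about the configuration of the residuals at scale $h_n$, which drives the statistic. A martingale argument can then be applied conditionally on this information.

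Our results are limited to a fixed order $p$ and a finite variance, and they give no rate of convergence.

\section{A goodness-of-fit Bickel-Rosenblatt test}\label{SecTest}

Let $f_0$ be a density for which (H0)--(H3) hold. We test
\[
\mathcal H_0:\ f=f_0\qquad\text{against}\qquad\mathcal H_1:\ \int(f-f_0)^2a>0.
\]
Let $\wh T_n^{\,0}$, $\mu_0$, $\tau_0$ and $\wh Z_n^{\,0}$ be obtained by writing $f_0$ for $f$ in $\wh T_n$, $\mu$, $\tau$ and $\wh Z_n$. The null hypothesis is rejected when $\wh Z_n^{\,0}$ exceeds the $(1-\alpha)$-quantile $z_{1-\alpha}$ of $\cN(0,1)$, where $0<\alpha<1$.

\begin{prop}[A uniformly valid test]
Assume (H0)--(H3) and let $\cB$ be admissible. Uniformly in $\theta\in\cB$, the probability $\P_\theta(\wh Z_n^{\,0}>z_{1-\alpha})$ tends to $\alpha$ under $\mathcal H_0$, and to $1$ for each $f$ in $\mathcal H_1$.
\end{prop}
\begin{proof}
The first claim is Theorem \ref{ThmMain}. For the second, apply \eqref{Shift} below with $k_n=\K_{h_n}*(f-f_0)$, which tends to $f-f_0$ in $L^2(\R)$. Along any sequence of parameters in $\cB$, we get $\wh T_n^{\,0}/(nh_n)\to\int(f-f_0)^2a$ in probability. Hence $\wh Z_n^{\,0}\to+\infty$ in probability.
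\end{proof}

In particular, the procedure needs no preliminary test of stationarity or of a unit root.

\appendix

\section{Intermediate results}\label{AppA}

It is enough to prove the uniform statements along an arbitrary sequence $\theta=\theta_n\in\cB$, which we now fix. By conditioning and dominated convergence, we may also assume that $\Phi_0$ is deterministic. In this appendix, (H0) and (H3) hold. With $c_k=C_\theta^{k-1}e_1$, we have
\[
\Phi_{t-1}=C_\theta^{t-1}\Phi_0+\sum_{k=1}^{t-1}c_k\,\veps_{t-k}.
\]
The matrix $(c_1,\dots,c_p)$ is triangular with unit diagonal, so $M_n=\sum_{k=1}^{n-1}(n-k)c_kc_k^T$ is positive definite. Set
\[
\phi_t=M_n^{-1/2}\Phi_{t-1},\qquad G_n=\sum_t\phi_t\phi_t^T,\qquad\wh u=M_n^{1/2}(\wh\theta_n-\theta)=G_n^{-1}\sum_t\phi_t\veps_t.
\]
Then $\veps_t-\wh\veps_t=\wh u^{\,T}\phi_t$. The usual theory of $\wh\theta_n$ proceeds by separating the roots, see \cite{CW,LW} for a fixed parameter and \cite{BP} for some nearly unstable models. We only need tightness, but along arbitrary sequences, and we prove it directly.

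\subsection{Asymptotic behavior of the process}

The cancellation in the next proof is of the kind found in Capelli-type identities \cite{CSS}.

\begin{lem}\label{LemDet}
Let $z_1,\dots,z_n$ be independent standard complex Gaussian variables, with $\E|z_j|^2=1$, and let $z_j=0$ for $j\leq0$. If $Y_t=\sum_{k=1}^{n-1}c_kz_{t-k}$, then
\[
\E\Big[\det\Big(\sum_t\overline Y_tY_t^T\Big)\Big]=\det M_n.
\]
\end{lem}
\begin{proof}
For $l=(l_1<\dots<l_p)$ and $k=(k_1<\dots<k_p)$ with entries in $\{1,\dots,n-1\}$, let
\[
\Delta(l,k)=\E\Big[\det\Big(\sum_t\bar z_{t-l_i}z_{t-k_j}\Big)_{i,j}\Big]=\sum_{t_1,\dots,t_p}\E\Big[\prod_{i=1}^p\bar z_{t_i-l_i}\ \det(z_{t_i-k_j})_{i,j}\Big].
\]
By the Cauchy-Binet formula, it suffices to show that $\Delta(l,k)=\ind_{\{l=k\}}\prod_i(n-l_i)$. This is clear for $p=1$, and we use induction on $p$. Since $\Delta(k,l)=\overline{\Delta(l,k)}$, we may assume that $l_1\leq k_1$.

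Gaussian integration by parts reads $\E[\bar z_jP]=\E[\partial P/\partial z_j]$ for a polynomial $P$ in $(z,\bar z)$, where $\partial\bar z_i/\partial z_j=0$. We use it to remove the factor $\bar z_{t_1-l_1}$. For fixed $t_2,\dots,t_p$, we then have to compute
\[
\sum_{t_1=l_1+1}^n\frac{\partial}{\partial z_{t_1-l_1}}\det(z_{t_i-k_j})_{i,j}.
\]
Differentiating the first row gives $(n-l_1)\ind_{\{k_1=l_1\}}\det(z_{t_i-k_j})_{i,j\geq2}$. Now differentiate a row $i\geq2$ and expand along rows $1$ and $i$. The complementary minors do not depend on $t_1$, and they are multiplied by $\pm(s_{jj'}-s_{j'j})$, where
\[
s_{jj'}=\sum_{t_1=l_1+1}^nz_{t_1-k_j}\ind_{\{t_1-l_1=t_i-k_{j'}\}}=z_{t_i+l_1-k_j-k_{j'}}.
\]
To justify the last equality, note that $t_1=t_i+l_1-k_{j'}$ is at most $n$, and that $z_{t_1-k_j}=0$ if $t_1\leq l_1$. Both facts follow from $l_1\leq k_1$. As $s_{jj'}$ is symmetric, the rows $i\geq2$ contribute nothing, which completes the induction.
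\end{proof}

We will use the inequality of Carbery and Wright \cite[Thm. 8]{CaW}. If $U$ is a log-concave random vector and $P$ is a nonzero polynomial of degree at most $d$, then
\begin{equation}\label{CWI}
\P\big(|P(U)|\leq\delta\,\E|P(U)|\big)\leq C_0\,d\,\delta^{1/d}\qquad(\delta>0),
\end{equation}
where $C_0$ is an absolute constant. As in \cite{GM}, we combine it with an expansion in orthogonal polynomials.

\begin{prop}\label{PropGram}
The matrix $G_n$ is a.s. invertible, $\E[\tr G_n]=O(1)$ and $G_n^{-1}=O_\P(1)$.
\end{prop}
\begin{proof}
Since $\sum_{k<n}(n-k)|M_n^{-1/2}c_k|^2=p$,
\[
\E[\tr G_n]=p\,\sigma^2+\sum_t|M_n^{-1/2}C_\theta^{t-1}\Phi_0|^2.
\]
If $\Phi_0\neq0$, then $\cB$ is bounded and $\Phi_0$ has bounded coordinates in the basis $(c_1,\dots,c_p)$. The last sum is thus at most a constant times $\sum_{k=1}^{n+p-1}|M_n^{-1/2}c_k|^2$. The terms with $k<n$ add up to at most $p$. The remaining $p$ terms are bounded because $c_k=\theta_1c_{k-1}+\dots+\theta_pc_{k-p}$ for $k>p$, by the Cayley-Hamilton theorem. Hence $\E[\tr G_n]=O(1)$.

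The operator norm of $G_n^{-1}$ is at most $(\tr G_n)^{p-1}/\det G_n$, so it remains to bound the determinant from below. By the Cauchy-Binet formula, $\det G_n=\sum_IP_I(\veps_1,\dots,\veps_n)^2$, where $I$ runs over the subsets of $\{1,\dots,n\}$ of size $p$ and $P_I=\det(\phi_t)_{t\in I}$ is a polynomial of degree at most $p$. Write its part of degree $p$, which does not involve $\Phi_0$, as $\sum_{|\nu|=p}b_{I,\nu}x^\nu$, and let $w_\nu=\nu!\sum_Ib_{I,\nu}^2$. The monomials $z^\nu$ are orthogonal with $\E|z^\nu|^2=\nu!$, so Lemma \ref{LemDet} says that
\[
\sum_{|\nu|=p}w_\nu=1.
\]

Next, $f$ has a continuous version. Indeed, the continuous functions $f_\delta=\delta^{-1}\int_0^\delta f(\cdot+v)\dd v$ satisfy $\sup|f_{2\delta}-f_\delta|\leq\delta^{-1/2}\omega(\delta)$, so that $(f_{2^{-k}})$ converges uniformly by (H3). Draw a point $(\veps,y)$ uniformly under the graph of $f$, and consider the connected component of $\{f>y\}$ containing $\veps$. It is a bounded open interval, on which $\veps$ is conditionally uniform. We can therefore write $\veps_t=m_t+\rho_tU_t$, where the pairs $(m_t,\rho_t)$ are i.i.d., $\rho_t>0$, and the $U_t$ are i.i.d., uniform on $[-1,1]$ and independent of these pairs.

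Expand each $P_I$ in products of Legendre polynomials of the $U_t$ and keep the terms of degree $p$. This gives, for some $k_p>0$ depending only on $p$,
\[
\E[\det G_n\mid(m_t,\rho_t)_{t\leq n}]\geq k_p\sum_{|\nu|=p}w_\nu\prod_t\rho_t^{2\nu_t}.
\]
Let $\eta>0$. The total weight $w_\nu$ of those $\nu$ that involve an index $t$ with $\rho_t<\eta$ has mean at most $p\,\P(\rho_1<\eta)$. By Markov's inequality, the right-hand side above is at least $k_p\eta^{2p}/2$ with probability at least $1-2p\,\P(\rho_1<\eta)$. Applying \eqref{CWI} conditionally, with $d=2p$, we obtain
\[
\P(\det G_n\leq\delta)\leq2p\,\P(\rho_1<\eta)+C_p\,\delta^{1/(2p)}/\eta.
\]
This bound depends neither on $n$ nor on $\theta$. We conclude by letting $\delta\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Asymptotic behavior of the least-squares estimator}

\begin{prop}\label{PropOLS}
We have $\wh u=O_\P(1)$. Moreover, let $\ell=\ell_n\to0$ be positive and $J_t=\lfloor\veps_t/\ell\rfloor$. There are functions $\bar u,\bar\phi_1,\dots,\bar\phi_n$ of $(J_1,\dots,J_n)$ such that
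\[
|\wh u-\bar u|=O_\P(\ell)\qquad\text{and}\qquad\sum_t|\phi_t-\bar\phi_t|^2=O_\P(\ell^2).
\]
\end{prop}
\begin{proof}
The first claim follows from Proposition \ref{PropGram} and $\E|\sum_t\phi_t\veps_t|^2=\sigma^2\E[\tr G_n]$. Let $\bar\veps_t=\E[\veps_t\mid J_t]$, and define $\bar\phi_t$ and $\bar G_n$ from the process \eqref{AR} driven by $(\bar\veps_t)$, with the same $\Phi_0$ and $M_n$. The variables $\veps_t-\bar\veps_t$ are i.i.d., centered and bounded by $\ell$. Hence $\E\sum_t|\phi_t-\bar\phi_t|^2\leq p\,\ell^2$, and $G_n-\bar G_n=O_\P(\ell)$ by the Cauchy-Schwarz inequality. In
\[
\sum_t\phi_t\veps_t-\sum_t\bar\phi_t\bar\veps_t=\sum_t\phi_t(\veps_t-\bar\veps_t)+\sum_t(\phi_t-\bar\phi_t)\bar\veps_t,
\]
both sums on the right are martingales with second moments $O(\ell^2)$. Since $G_n^{-1}=O_\P(1)$, we can take $\bar u=\bar G_n^{-1}\sum_t\bar\phi_t\bar\veps_t$ if $\bar G_n$ is invertible, and $\bar u=0$ otherwise.
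\end{proof}

\section{Proofs of the main results}\label{AppB}

We write $h=h_n$ and assume that $1/n\leq h\leq1$. By passing to subsequences, it is enough to consider \emph{large bandwidths}, for which $nh^2\to+\infty$, and \emph{small bandwidths}, for which $nh^2=O(1)$.

\subsection{Reduction to a martingale}\label{SecRed}

In this subsection, only (H0)--(H2) are assumed. As is usual for residual empirical processes \cite{Koul}, we replace $\wh u$ by a free parameter. For each value of this parameter, we follow the martingale approach of Hall \cite{Hall}.

Fix $R\geq1$, let $\cU=[-R,R]^p$, and set
\[
\psi_t=\phi_t\ind_{\{|\phi_1|^2+\dots+|\phi_t|^2\leq R^2\}},\qquad d_t(u)=u^T\psi_t,\qquad\Omega_R=\{\tr G_n\leq R^2,\ |\wh u|\leq R\}.
\]
The sequence $(d_t(u))$ is predictable, and
\begin{equation}\label{Bd}
\sum_td_t(u)^2\leq R^2|u|^2,\qquad\sum_t|d_t(u)|\leq R\sqrt n\,|u|.
\end{equation}
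We denote by $\E_t$ the conditional expectation given $\veps_1,\dots,\veps_t$. Constants $C$ may depend on $R$, $p$, $f$, $\K$, $a$, the sequence $(h_n)$ and the order $q$ of a moment, but not on $n$ or on $u,u'\in\cU$.

Let $g=\K_h*f$ and define the following elements of $L^2(\R)$:
\[
\kappa(y)=\sqrt h\,\K_h(\cdot-y)\sqrt a,\qquad m(v)=\E[\kappa(\veps_1-v)]=\sqrt h\,g(\cdot+v)\sqrt a,
\]
\[
\xi(y,v)=\kappa(y-v)-m(v),\qquad\xi_t(u)=\xi(\veps_t,d_t(u)),\qquad W_t(u)=\sum_{s\leq t}\xi_s(u).
\]
For each $u$, $(W_t(u))$ is a martingale. With
\[
b(u)=\sum_t\big(m(d_t(u))-m(0)\big),\qquad T(u)=\frac1n\|W_n(u)+b(u)\|^2,
\]
we have $T_n=T(0)$, and $\wh T_n=T(\wh u)$ on $\Omega_R$. The leading term of $(T(u)-\mu)/\sqrt h$ will be
\[
U(u)=\sum_tD_t(u),\qquad D_t(u)=\frac2{n\sqrt h}\langle W_{t-1}(u),\xi_t(u)\rangle.
\]

By (H1), $\K$ is bounded and integrable and $\int|\K(x+\delta)-\K(x)|\dd x\leq C\min(1,|\delta|)$. Together with Young's convolution inequality, this gives, for all $w\in L^2(\R)$,
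\begin{gather}
\|\kappa(y)\|\leq C,\qquad\|\kappa(y+v)-\kappa(y)\|^2\leq C|v|/h,\qquad|\langle\kappa(y),m(v)\rangle|\leq Ch,\label{K1}\\
\int\langle w,\kappa(y)\rangle^2\dd y\leq Ch\|w\|^2,\qquad\int\langle w,\kappa(y+v)-\kappa(y)\rangle^2\dd y\leq C|v|\,\|w\|^2.\label{K2}
\end{gather}
Since $f$ is bounded, it follows that
\begin{equation}\label{K3}
\E\langle w,\xi(\veps_1,v)\rangle^2\leq Ch\|w\|^2,\qquad\E\langle w,\xi(\veps_1,v)-\xi(\veps_1,v')\rangle^2\leq C|v-v'|\,\|w\|^2.
\end{equation}

We use three standard tools.

\emph{Burkholder's inequality} \cite[Thm. 4.1]{Pin}. For martingale differences $\eta_t$ in a separable Hilbert space and $q\geq2$,
\begin{equation}\label{Burk}
\Big\|\max_t\big\|{\textstyle\sum_{s\leq t}}\eta_s\big\|\Big\|_q\leq C_q\Big\|\Big(\sum_t\E_{t-1}\|\eta_t\|^2\Big)^{1/2}\Big\|_q+C_q\big\|\max_t\|\eta_t\|\big\|_q.
\end{equation}

\emph{Chaining.} If a continuous field on $\cU$ satisfies $\|Y(u)-Y(u')\|_q\leq c\,|u-u'|^{1/2}$ for some $q>2p$, then $\|\sup_u|Y(u)-Y(0)|\|_q\leq Cc$. This is Kolmogorov's argument, in which the $k$-th dyadic level contributes at most $Cc\,2^{kp/q-k/2}$.

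\emph{Nets.} Write $Y\prec y_n$ if $\|Y\|_q=O(n^\epsilon y_n)$ for all $q\geq4$ and $\epsilon>0$. Let $Y(i)$ be indexed by a uniformly bounded subset of a fixed Euclidean space, with $|Y(i)-Y(i')|\leq Cn^C|i-i'|^{1/2}$. If $Y(i)\prec y_n$ uniformly in $i$ and $y_n\geq n^{-C}$, then $\sup_i|Y(i)|\prec y_n$. Indeed, up to an error $y_n$, the supremum is a maximum over a net of $O(n^{C'})$ points. This costs a factor $n^{C'/q}$ in $L^q$, and $q$ is arbitrarily large. A maximum over $t\leq n$ may be included. All the fields to which we apply this are built from $\kappa$ by sums, products and integration against probability measures, so the H\"older condition follows from \eqref{K1}.

\begin{lem}\label{LemMom}
Let $q\geq4$, $u,u'\in\cU$, $\delta=|u-u'|/(\sqrt n\,h)$ and $W^\sharp(u)=\max_t\|W_t(u)\|$. Then
\begin{gather}
\|W^\sharp(u)\|_q\leq C\sqrt n,\qquad\|D_t(u)\|_q\leq C/\sqrt n,\label{M1}\\
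\|U(u)-U(u')\|_q\leq C(\sqrt\delta+n^{-1/4}).\label{M2}
\end{gather}
For large bandwidths, the term $n^{-1/4}$ can be removed. In both regimes, for all $w\in L^2(\R)$,
\begin{equation}\label{M3}
\E\Big[\sup_{u\in\cU}|\langle W_n(u),w\rangle|\Big]\leq C\sqrt n\,h^{3/8}\|w\|.
\end{equation}
\end{lem}
\begin{proof}
The first bound follows from \eqref{K1} and \eqref{Burk}. For the second, set $\eta_s(y)=\langle\xi_s(u),\kappa(y)\rangle$. By \eqref{K1}--\eqref{K3}, we have $|\eta_s(y)|\leq C$, $\E_{s-1}\eta_s(y)^2\leq Ch$ and $\int\eta_s(y)^2\dd y\leq Ch$. Thus \eqref{Burk} yields
\[
\int\E|\langle W_{t-1}(u),\kappa(y)\rangle|^q\dd y\leq C\big((nh)^{q/2-1}+1\big)\sum_s\E\int\eta_s(y)^2\dd y\leq C(nh)^{q/2}.
\]
Given the past, $\veps_t-d_t(u)$ has a density bounded by $\sup f$. Hence the $L^q$ norm of $\langle W_{t-1}(u),\kappa(\veps_t-d_t(u))\rangle$ is at most $C\sqrt{nh}$. Conditional centering at most doubles this norm, which proves \eqref{M1}.

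Let $\Delta$ denote the difference between the values at $u$ and at $u'$. By \eqref{Bd}, \eqref{K1} and \eqref{K3}, for any predictable sequence $(w_t)$ in $L^2(\R)$,
\begin{equation}\label{Incr}
\begin{gathered}
\sum_t\|\Delta\xi_t\|^2\leq Cn\delta,\qquad\max_t\|\Delta\xi_t\|^2\leq C\sqrt n\,\delta,\\
\sum_t\E_{t-1}\langle w_t,\Delta\xi_t\rangle^2\leq Cnh\delta\max_t\|w_t\|^2.
\end{gathered}
\end{equation}
In particular, $\|\max_t\|\Delta W_t\|\|_q\leq C\sqrt{n\delta}$. From
\[
\Delta D_t=\frac2{n\sqrt h}\big(\langle\Delta W_{t-1},\xi_t(u)\rangle+\langle W_{t-1}(u'),\Delta\xi_t\rangle\big),
\]
we deduce that $\|(\sum_t\E_{t-1}(\Delta D_t)^2)^{1/2}\|_q\leq C\sqrt\delta$. Moreover, $\|\max_t|\Delta D_t|\|_q\leq Cn^{1/q-1/2}$ by \eqref{M1}, and \eqref{M2} follows. For large bandwidths, $\sqrt n\leq Cnh$, so $\max_t\|\Delta\xi_t\|^2\leq Cnh\delta$. The last display then gives $\|\max_t|\Delta D_t|\|_q\leq C\sqrt\delta$, which removes the term $n^{-1/4}$.

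Finally, let $\|w\|=1$. By \eqref{K3} and \eqref{Burk}, $\|\langle W_n(u),w\rangle\|_q\leq C\sqrt{nh}$. For small bandwidths, a net gives the bound $Cn^{1/16}\sqrt{nh}\leq C\sqrt n\,h^{3/8}$ for the supremum. For large bandwidths, \eqref{Incr} and \eqref{Burk} give $\|\langle\Delta W_n,w\rangle\|_q\leq C\sqrt{nh\delta}$, and chaining gives the bound $C\sqrt{nh}$.
\end{proof}

Since $\K$ has bounded variation, $g$ is absolutely continuous, and $g'$ is the convolution of $f$ with a signed measure of total variation at most $C/h$. We set $\gamma(h)=h^{1/4}\|g'\|$.

\begin{lem}\label{LemRed}
We have $\sup_{u\in\cU}\|b(u)\|^2\leq Cn\sqrt h\,\gamma(h)^2$ and
\[
\sup_{u\in\cU}\Big|\frac{T(u)-\mu}{\sqrt h}-U(u)-\frac{\|b(u)\|^2}{n\sqrt h}\Big|=o_\P(1)+O_\P(h^{1/8}\gamma(h)).
\]
Under (H3), $\gamma(h)\to0$.
\end{lem}
\begin{proof}
The expression inside the absolute value is equal to
\begin{equation}\label{Rem}
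\frac{2\langle W_n(u),b(u)\rangle}{n\sqrt h}+\frac1{n\sqrt h}\sum_t\big(\|\xi_t(u)\|^2-\mu\big).
\end{equation}
Let $w_v=g'(\cdot+v)\sqrt a$, so that $b(u)=\sqrt h\sum_t\int_0^{d_t(u)}w_v\dd v$. The bound on $\|b(u)\|$ follows from \eqref{Bd}. Also by \eqref{Bd}, at most $\min(n,C/v^2)$ indices satisfy $|d_t(u)|\geq|v|$. Hence, by \eqref{M3},
\[
\E\sup_u|\langle W_n(u),b(u)\rangle|\leq\sqrt h\int\min\Big(n,\frac C{v^2}\Big)\,\E\sup_u|\langle W_n(u),w_v\rangle|\dd v\leq Cn\sqrt h\,h^{3/8}\|g'\|.
\]
The first term of \eqref{Rem} is thus $O_\P(h^{1/8}\gamma(h))$, uniformly in $u$.

For the second term, let $A(y)=\|\kappa(y)\|^2=\int\K^2(x)a(y+hx)\dd x$. By \eqref{K1}, $\|\xi_t(u)\|^2=A(\veps_t-d_t(u))+O(h)$. In both cases of (H2), the map $v\mapsto\E[a(\veps_1+v)]$ is Lipschitz, so $\E[A(\veps_1-v)]=\mu+O(h+|v|)$. By \eqref{Bd}, the second term of \eqref{Rem} is therefore
\[
\frac{\Lambda(u)+O(1)}{\sqrt{nh}}+O(\sqrt h),\qquad\Lambda(u)=\frac1{\sqrt n}\sum_t\big(A(\veps_t-d_t(u))-\E_{t-1}A(\veps_t-d_t(u))\big).
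\]
In case a), the function $A$ and its total variation are bounded uniformly in $h$, so $\E(A(\veps_1-v)-A(\veps_1))^2\leq C|v|$. Then \eqref{Bd}, \eqref{Burk} and a net give $\sup_u|\Lambda(u)-\Lambda(0)|\prec n^{-1/4}$, while $\Lambda(0)=O_\P(1)$. In case b), the Azuma-Hoeffding inequality and a union bound over a net give $\sup_u|\Lambda(u)|=O_\P(\sqrt{\ln n})$. In both cases, $\sup_u|\Lambda(u)|=o_\P(\sqrt{nh})$.

Lastly, $f_h=h^{-1}\int_0^hf(\cdot+v)\dd v$ satisfies $\|f_h'\|\leq\omega(h)/h$ and $\|f-f_h\|\leq\omega(h)$. Writing $g=\K_h*f_h+\K_h*(f-f_h)$, we get $\gamma(h)\leq Ch^{-3/4}\omega(h)$.
\end{proof}

We now turn to conditional variances. For a deterministic operator $\Sigma$ on $L^2(\R)$ of norm at most $Ch$, let
\[
Q_t(u,u',\Sigma)=\langle W_t(u),\Sigma W_t(u')\rangle-\sum_{s\leq t}\E_{s-1}\langle\xi_s(u),\Sigma\xi_s(u')\rangle.
\]
This is a martingale. Its increment at time $s$ is $\langle W_{s-1}(u),\Sigma\xi_s(u')\rangle+\langle\xi_s(u),\Sigma W_{s-1}(u')\rangle$ plus a centered term bounded by $Ch$. With $W^\sharp=1+W^\sharp(u)+W^\sharp(u')$, the increments are at most $ChW^\sharp$, and by \eqref{K3} their conditional variances add up to at most $Cnh^2(h(W^\sharp)^2+1)$. As $nh\geq1$, \eqref{Burk} and \eqref{M1} give
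\begin{equation}\label{Quad}
\|Q_t(u,u',\Sigma)\|_q\leq Cnh^{3/2}.
\end{equation}

\begin{lem}\label{LemVar}
Let $\varrho(u)=n^{-2}\sum_{s,t}r((d_s(u)-d_t(u))/h)$. Then
\[
\sum_t\E_{t-1}[D_t(u)D_t(u')]=\tau^2\varrho(u-u')+o_\P(1).
\]
This holds at $u=u'=0$ in both regimes, and uniformly in $u,u'\in\cU$ for small bandwidths.
\end{lem}
\begin{proof}
Define $\Sigma_{v,v'}$ by $\langle w,\Sigma_{v,v'}w'\rangle=\E[\langle w,\xi(\veps_1,v)\rangle\langle w',\xi(\veps_1,v')\rangle]$. Its norm is at most $Ch$ by \eqref{K3}. Let also
\[
H(v,z)=\langle\xi(\veps_1,v),\xi(\veps_2,z)\rangle,\qquad\Gamma(v,v',z,z')=\E[H(v,z)H(v',z')],
\]
so that $\|H(v,z)\|_2^2\leq Ch$ and $|\Gamma|\leq Ch$. The sum to be studied is
\begin{equation}\label{Brack}
\frac4{n^2h}\sum_{s<t}\Gamma\big(d_t(u),d_t(u'),d_s(u),d_s(u')\big)+\frac4{n^2h}\sum_tQ_{t-1}(u,u',\Sigma_{v,v'})\Big|_{v=d_t(u),\,v'=d_t(u')}.
\end{equation}
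At $u=u'=0$, the second term is $O_\P(\sqrt h)$ by \eqref{Quad}. For small bandwidths, a net in $(u,u',v,v')$ shows that its supremum is $\prec\sqrt h\leq Cn^{-1/4}$.

We claim that, as $(h,v,v',z,z')\to0$,
\begin{equation}\label{Gam}
h^{-1}\Gamma(v,v',z,z')=\frac{\tau^2}2\,r(x_0)+o(1),\qquad x_0=\frac{(v-v')-(z-z')}h.
\end{equation}
Let $S=(\veps_1-v-\veps_2+z)/h$. By \eqref{K1},
\[
H(v,z)=\int\K(x)\K(x+S)\,a(\veps_1-v+hx)\dd x+O(h).
\]
Since $\E[\K^2(x+S)\mid\veps_1]\leq Ch$, Minkowski's inequality gives
\[
\|H(v,z)-a(\veps_1)L(S)\|_2\leq C\sqrt h\int|\K(x)|\,\|a(\veps_1-v+hx)-a(\veps_1)\|_2\dd x+Ch=o(\sqrt h).
\]
The last step uses dominated convergence and the continuity of translations in $L^2_{\rm loc}(\R)$. The same holds for $H(v',z')$, with $S+x_0$ in place of $S$. Up to $o(h)$, $\Gamma$ is therefore equal to
\[
\E[a^2(\veps_1)L(S)L(S+x_0)]=h\int L(s)L(s+x_0)\int a^2(y)f(y)f(y-v+z-hs)\dd y\dd s.
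\]
The inner integral is bounded and tends to $\int a^2f^2$ for each $s$, and $L$ is bounded and integrable. This proves \eqref{Gam}, uniformly in $x_0$.

At most $R^2\sqrt n$ indices satisfy $|\psi_t|>n^{-1/4}$. The pairs containing such an index contribute $O(n^{-1/2})$ to the first term of \eqref{Brack} and to $\varrho(u-u')$. We apply \eqref{Gam} to the other pairs and use that $r$ is even.
\end{proof}

\subsection{Large bandwidths - Proof of Theorem \ref{ThmJoint}}\label{SecLarge}

By Lemma \ref{LemVar}, $\sum_t\E_{t-1}D_t(0)^2\to\tau^2$ in probability, and $\sum_t\E D_t(0)^4\to0$ by \eqref{M1}. These are the conditions of the martingale central limit theorem in Lyapunov's form \cite[Cor. 3.1]{HH}, so $U(0)\cvgl\cN(0,\tau^2)$. As $b(0)=0$, the first term of \eqref{Rem} vanishes at $u=0$, and $Z_n\cvgl\cN(0,1)$. Lemma \ref{LemMom} and chaining give
\begin{equation}\label{Equi}
\sup_{u\in\cU}|U(u)-U(0)|=O_\P\big((nh^2)^{-1/4}\big)=o_\P(1).
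\end{equation}
Hypothesis (H3) has not been used so far.

Under (H3), Lemma \ref{LemRed} and \eqref{Equi} show that $\wh Z_n-Z_n=o_\P(1)$ on $\Omega_R$. On the same event, $1-\varrho_n\leq C/(\sqrt n\,h)$, by \eqref{Bd} and because $r$ is Lipschitz. By Propositions \ref{PropGram} and \ref{PropOLS},
\begin{equation}\label{Tight}
\lim_{R\to+\infty}\limsup_{n\to+\infty}\P(\Omega_R^c)=0.
\end{equation}
Hence $\wh Z_n-Z_n\to0$ and $\varrho_n\to1$ in probability, and both expectations in the theorem tend to $e^{-(\alpha+\beta)^2/2}$. \qed

\subsection{Small bandwidths - Proof of Theorem \ref{ThmJoint}}\label{SecSmall}

Take $\ell=n^{1/4}h=O(n^{-1/4})$ in Proposition \ref{PropOLS}, and replace $\bar u$ by its projection onto $\cU$. We still have $|\wh u-\bar u|=O_\P(\ell)$ on $\Omega_R$. For $j$ such that $p_j=\P(J_1=j)>0$, let $\bar\xi(j,v)=\E[\xi(\veps_1,v)\mid J_1=j]$, and set
\[
\bar D_t(u)=\frac2{n\sqrt h}\langle W_{t-1}(u),\bar\xi(J_t,d_t(u))\rangle=\E[D_t(u)\mid\veps_1,\dots,\veps_{t-1},J_t].
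\]
For each $u$, the $\bar D_t(u)$ are martingale differences. We first show that they are negligible.

\begin{lem}\label{LemCoarse}
We have $\sup_u\sum_t\E_{t-1}\bar D_t(u)^2\prec n^{-1/6}$ and $\sup_u|\sum_t\bar D_t(u)|\prec n^{-1/12}$.
\end{lem}
\begin{proof}
Let $\bar\Sigma_v$ be the covariance operator of $\bar\xi(J_1,v)$. Its norm is at most $Ch$, by \eqref{K3} and Jensen's inequality. Given $J_1=j$, the density of $\veps_1$ is at most $C/p_j$. Hence \eqref{K1} and \eqref{K2} give $\|\E[\kappa(\veps_1-v)\mid J_1=j]\|^2\leq C\min(1,h/p_j)$. Separating the cells $[j\ell,(j+1)\ell)$ that meet $[-n^{1/12},n^{1/12}]$ from the others, we find
\[
\tr\bar\Sigma_v\leq C\sum_j\min(p_j,h)\leq C\frac{h\,n^{1/12}}\ell+C\,\P(|\veps_1|>n^{1/12})\leq Cn^{-1/6}.
\]
By \eqref{K3}, $\E_{s-1}\langle\xi_s(u),\bar\Sigma_v\xi_s(u)\rangle\leq Ch\tr\bar\Sigma_v$. Therefore, with $v$ ranging over $|v|\leq\sqrt p\,R^2$,
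\begin{align*}
\sum_t\E_{t-1}\bar D_t(u)^2&=\frac4{n^2h}\sum_t\langle W_{t-1}(u),\bar\Sigma_{d_t(u)}W_{t-1}(u)\rangle\\
&\leq Cn^{-1/6}+\frac4{nh}\sup_{t,u,v}|Q_t(u,u,\bar\Sigma_v)|.
\end{align*}
The last term is $\prec\sqrt h\leq Cn^{-1/4}$, by \eqref{Quad} and a net. This proves the first claim. Since $\|\bar D_t(u)\|_q\leq\|D_t(u)\|_q\leq C/\sqrt n$, the second follows from \eqref{Burk} and another net.
\end{proof}

By \eqref{M2} and a net,
\[
\sup\big\{|U(u)-U(u')|:\ u,u'\in\cU,\ |u-u'|\leq n^{1/8}\ell\big\}\prec n^{-1/16}.
\]
Thus $U(\wh u)=U(\bar u)+o_\P(1)$ on $\Omega_R$. Fix $\alpha,\beta$ and let
\[
\zeta_t(u)=\frac\alpha\tau\big(D_t(0)-\bar D_t(0)\big)+\frac\beta\tau\big(D_t(u)-\bar D_t(u)\big).
\]
Lemmas \ref{LemRed} and \ref{LemCoarse} give
\begin{equation}\label{Appr}
\alpha Z_n+\beta\wh Z_n=\sum_t\zeta_t(\bar u)+o_\P(1)\qquad\text{on }\Omega_R.
\end{equation}

We now enlarge the filtration to $\cG_t=\sigma(J_1,\dots,J_n,\veps_1,\dots,\veps_t)$. The conditional law of $\veps_t$ given $\cG_{t-1}$ is its conditional law given $J_t$. Hence $\E[\zeta_t(u)\mid\cG_{t-1}]=0$, and $\sigma_t^2(u)=\E[\zeta_t(u)^2\mid\cG_{t-1}]$ is a function of $u,\veps_1,\dots,\veps_{t-1}$ and $J_t$. Since $\bar u$ is $\cG_0$-measurable, the $\zeta_t(\bar u)$ are martingale differences for $(\cG_t)$, with conditional variances $\sigma_t^2(\bar u)$.

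To evaluate these variances, we fix $u$ and return to the original filtration. The variables $\sigma_t^2(u)-\E_{t-1}\zeta_t(u)^2$ are martingale differences whose $L^q$ norms are at most $C/n$, by \eqref{M1}. By \eqref{Burk} and a net, the supremum over $u$ of the absolute value of their sum is $\prec n^{-1/2}$. By orthogonality,
\[
\tau^2\,\E_{t-1}\zeta_t(u)^2=\E_{t-1}\big(\alpha D_t(0)+\beta D_t(u)\big)^2-\E_{t-1}\big(\alpha\bar D_t(0)+\beta\bar D_t(u)\big)^2.
\]
Lemmas \ref{LemVar} and \ref{LemCoarse} are uniform in $u$, so we can substitute $\bar u$ and obtain
\begin{equation}\label{Var}
\sum_t\sigma_t^2(\bar u)=\alpha^2+\beta^2+2\alpha\beta\varrho(\bar u)+o_\P(1).
\end{equation}
Moreover, $\sup_{t,u}|\zeta_t(u)|\prec n^{-1/2}$ by \eqref{M1} and a net, whence
\begin{equation}\label{Lyap}
\sum_t\E|\zeta_t(\bar u)|^3\to0.
\end{equation}

Let $\bar\varrho_n\in[0,1]$ be defined by \eqref{DefRho} with $\bar u^T\bar\phi_t$ in place of $\veps_t-\wh\veps_t$, and let $s_n^2=\alpha^2+\beta^2+2\alpha\beta\bar\varrho_n$. This variable is $\cG_0$-measurable. As $r$ is Lipschitz, Proposition \ref{PropOLS} and the Cauchy-Schwarz inequality give
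\begin{equation}\label{Rho}
|\varrho_n-\bar\varrho_n|+|\varrho(\bar u)-\bar\varrho_n|=O_\P\Big(\frac\ell{\sqrt n\,h}\Big)=o_\P(1)\qquad\text{on }\Omega_R.
\end{equation}

It remains to run the usual proof of the martingale central limit theorem. Let $c=(|\alpha|+|\beta|)^2+1$ and $\zeta_t=\zeta_t(\bar u)\ind_{\{\sigma_1^2(\bar u)+\dots+\sigma_t^2(\bar u)\leq c\}}$. By \eqref{Var}, no term is modified, with probability tending to one. Set
\[
v_t=\E[\zeta_t^2\mid\cG_{t-1}],\qquad\mathcal E_t=\exp\Big(\sum_{s\leq t}(\ii\zeta_s+v_s/2)\Big).
\]
We have $\sum_tv_t\leq c$, so $|\mathcal E_t|\leq e^{c/2}$. Taylor's formula and $v_t^2\leq\sqrt c\,\E[|\zeta_t|^3\mid\cG_{t-1}]$ give
\[
\big|\E[\mathcal E_t-\mathcal E_{t-1}\mid\cG_{t-1}]\big|\leq e^{c/2}\big|\E[e^{\ii\zeta_t}\mid\cG_{t-1}]-e^{-v_t/2}\big|\leq C\,\E[|\zeta_t|^3\mid\cG_{t-1}].
\]
Multiplying the increments by $e^{-s_n^2/2}\leq1$, summing and using \eqref{Lyap}, we get
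\[
\E[e^{-s_n^2/2}\mathcal E_n]-\E[e^{-s_n^2/2}]\to0.
\]
On $\Omega_R$, it follows from \eqref{Appr}, \eqref{Var} and \eqref{Rho} that
\[
e^{-s_n^2/2}\mathcal E_n=e^{\ii(\alpha Z_n+\beta\wh Z_n)}+o_\P(1),\qquad e^{-s_n^2/2}=e^{-(\alpha^2+\beta^2+2\alpha\beta\varrho_n)/2}+o_\P(1).
\]
All these variables are bounded by $e^{c/2}$, which does not depend on $R$. We conclude by \eqref{Tight}. \qed

\subsection{Proof of Theorem \ref{ThmMain} and Corollary \ref{CorStable}}\label{SecEnd}

Theorem \ref{ThmJoint} with $\alpha=0$ shows that $\wh Z_n\cvgl\cN(0,1)$ along every sequence of parameters in $\cB$. The limit is continuous, so the distribution functions converge uniformly.

Now let $k_n\in L^2(\R)$ be deterministic, $w=k_n\sqrt a$ and $B_n^2=n\sqrt h\,\|w\|^2$. On $\Omega_R$,
\[
nh\int(\wh f_n-g+k_n)^2a=\wh T_n+2\sqrt h\,\langle W_n(\wh u)+b(\wh u),w\rangle+\sqrt h\,B_n^2.
\]
By \eqref{M3} and Lemma \ref{LemRed}, the scalar product is $O_\P((h^{1/8}+\gamma(h))B_n)$. In view of \eqref{Tight},
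\begin{equation}\label{Shift}
nh\int(\wh f_n-g+k_n)^2a=\wh T_n+\sqrt h\,\big(B_n^2+o_\P(1)B_n\big).
\end{equation}
The choice $k_n=g-f$ gives the statement on $\widetilde T_n$, and Theorem \ref{ThmMain} is proved.

For a fixed stable $\theta$, it is classical that $\Xi_n=\sqrt n(\wh\theta_n-\theta)\cvgl\Xi$ \cite[Ch. 8]{BrD}. By the ergodic theorem, the empirical measure $\pi_n$ of $\Phi_0,\dots,\Phi_{n-1}$ converges weakly to $\pi$, almost surely. The initial value plays no role in these facts, since its effect decays geometrically. We have
\[
\varrho_n=\iint r\Big(\frac{\Xi_n^T(x-y)}{\sqrt n\,h}\Big)\pi_n(\mathrm{d}x)\,\pi_n(\mathrm{d}y).
\]
By Skorokhod's representation, we may assume that $(\Xi_n,\pi_n)\to(\Xi,\pi)$ almost surely. The law of $\Xi_n^T(x-y)$ under $\pi_n\otimes\pi_n$ then converges weakly to the law of $\Xi^T(x-y)$ under $\pi\otimes\pi$. The latter has no atom, because $\Xi\neq0$ and $\pi$ has a density, $(c_1,\dots,c_p)$ being a basis. Since $r$ is Lipschitz and vanishes at infinity, $\varrho_n\to\varrho$, both for $c>0$ and for $c=0$. The absence of atoms also gives $\varrho<1$.

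Theorem \ref{ThmJoint} now yields the joint limit, whose two coordinates are a.s. different. If $nh^2$ does not tend to infinity, this applies along a subsequence, which proves the last statement of the corollary. \qed

\subsection{Random walk - Proof of Proposition \ref{PropSharp}}\label{SecSharp}

Suppose that $\gamma(h)\to0$ as $h\to0$. Since $|\K^*|\geq1/2$ near the origin, Plancherel's formula gives $\int_{|s|\leq A}s^2|f^*(s)|^2\dd s=o(A^{1/2})$ as $A\to+\infty$. Summing over dyadic intervals, we get $\int_{|s|>A}|f^*|^2=o(A^{-3/2})$. Then
\[
\omega(\delta)^2\leq C\int\min(1,\delta^2s^2)|f^*(s)|^2\dd s=o(\delta^{3/2}),
\]
which is (H3). Thus, if (H3) fails, $\limsup_{h\to0}\gamma(h)>0$. Since $\omega(n^{-1/2})\to0$, we can choose $\gamma_0>0$ and a sequence $h=h_n$ tending to $0$ so slowly that, for large $n$,
\[
\gamma(h)\geq\gamma_0,\qquad h\geq\max\big(n^{-1/4},\omega(n^{-1/2})\big).
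\]
This is a large bandwidth. By the first part of Section \ref{SecLarge}, $Z_n\cvgl\cN(0,1)$ and \eqref{Equi} holds.

Let $d_t=\veps_t-\wh\veps_t=(\wh\theta_n-1)X_{t-1}$. Here $M_n=n(n-1)/2$. Donsker's theorem and the identity $2\sum_tX_{t-1}\veps_t=X_n^2-\sum_t\veps_t^2$ give \eqref{Tight}, $\max_t|d_t|=O_\P(n^{-1/2})$ and
\[
\chi_n=\frac1{\sqrt n}\sum_td_t\cvgl\sigma\,\frac{B(1)^2-1}{2\int_0^1B^2}\int_0^1B,
\]
where $B$ is a standard Wiener process. The limit is a.s. nonzero. We have $\|g'(\cdot+v)-g'\|\leq C\omega(|v|)/h$, and $\omega$ is subadditive. Hence, on $\Omega_R$,
\[
\|b(\wh u)-\sqrt{nh}\,\chi_ng'\|\leq C\sqrt h\,\sum_t|d_t|\ \frac{\omega(\max_t|d_t|)}h=O_\P(\sqrt{nh}).
\]
It follows that $\|b(\wh u)\|/(n\sqrt h)^{1/2}=|\chi_n|\gamma(h)+O_\P(h^{1/4})$. Using Lemma \ref{LemRed}, \eqref{Equi} and $\gamma(h)\geq\gamma_0$, we obtain
\[
\tau(\wh Z_n-Z_n)=\gamma(h)^2\big(\chi_n^2+o_\P(1)\big).
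\]
As $(Z_n)$ is tight, this implies $\liminf_n\E[\arctan\wh Z_n-\arctan Z_n]>0$. The two sequences therefore cannot have the same limiting distribution. \qed

\end{document}
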